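# Convex Hulls of Power-Indexed Formulations with Several Servers and Several Interferers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless network design with discrete power levels, the coverage of a receiver is expressed by knapsack constraints with generalized upper bounds (GUBs). D'Andreagiovanni, Mannino and Sassano (2013), extending Wolsey (1990), showed that GUB cover inequalities give the convex hull for one server and one interferer. We generalize this theorem in three ways. First, we describe the convex hull of all the single-interferer constraints of a receiver, for any number of servers and interferers. This requires new inequalities, without which coverage is overestimated by a worst-case factor of exactly $n-1$ for $n$ transmitters. Second, we describe the convex hull when the two strongest interfering signals add up, under a hypothesis that holds for any single server whose consecutive power values at least double. Here the facets can have exponentially large coefficients. Third, for a knapsack with any number of GUBs, we characterize when GUB cover inequalities give the convex hull, and we test the condition in almost linear time. All the descriptions are in the original variables and have exact polynomial separation routines.

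## 1. Introduction

A broadcasting or cellular network offers its service only where the wanted signal stands out from the other signals on the same frequency. Raising the power of a transmitter helps the receivers that it serves and harms the others, so the powers must be planned jointly. The *Wireless Network Design Problem* (WND) asks for a power for each transmitter and a server for each receiver that make the coverage as large as possible.

Let $B$ be a set of $n\ge 2$ transmitters, and let $p_b$ be the power emitted by $b\in B$. A given receiver picks up the power $\tilde a_bp_b$ from $b$, where $\tilde a_b>0$ is a fading coefficient. It can be served by $\beta\in B$ if the *signal-to-interference ratio* (SIR) reaches a threshold $\delta'>0$:

$$\frac{\tilde a_\beta\,p_\beta}{\mu+\sum_{b\ne\beta}\tilde a_b\,p_b}\ \ge\ \delta', \tag{1}$$

where $\mu>0$ is the noise.

The usual mixed-integer models switch (1) on and off with a big-$M$ coefficient and have weak relaxations. D'Andreagiovanni et al. (2013) restricted the powers to $m$ values, which turns (1) into a knapsack constraint with one GUB constraint per transmitter. Their *Power-Indexed formulation* replaces this knapsack by the *GUB cover inequalities* (GCIs) of Wolsey (1990). Their main theorem (Proposition 2 there) extends Wolsey's description for two GUBs: the GCIs give the convex hull when there is one server and one interferer. The theorem does not cover the interaction between the different constraints of a receiver. Nor does it cover interferers whose signals add up, although most of the cuts generated in their experiments involve two interferers.

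Other work gives partial answers. Nemhauser and Vance (1994) and Sherali and Lee (1995) obtained facets of GUB knapsack polytopes by lifting covers; see Hojny et al. (2020) for a survey. Laurent and Sassano (1992) characterized by forbidden minors the ordinary 0-1 knapsacks whose convex hull is given by minimal covers. Del Pia et al. (2021) described the hull for some basic knapsacks that fail this condition. Bärmann et al. (2018) gave totally unimodular formulations for pairwise "staircase" compatibility between multiple-choice sets, which is the structure of the single-interferer constraints once the server is fixed. For the WND itself, Avella et al. (2022) derived clique inequalities, one family of which involves several servers. We know of no complete description in the original variables that includes the choice of the server, or that lets interferers with arbitrarily many levels add up.

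We prove three results, each of which contains the theorem of D'Andreagiovanni et al. as a special case.

- Proposition 1 describes the convex hull of all the single-interferer constraints of a receiver, with all its servers. It needs no assumption on the data.
- Proposition 2 describes the convex hull when the two strongest interferers add up, under a hypothesis (H). In particular, it gives the hull of (1) for one server and two interferers whenever consecutive power values at least double.
- Proposition 3 determines exactly when the GCIs give the hull of (1) for one server and any number of interferers. It applies to general GUB knapsacks.

The proofs write a fractional point as a mixture of boxes, in the spirit of disjunctive programming (Balas 1998). A flow argument shows that the mixture exists; Kis and Horváth (2022) use flows in a similar way for other disjunctions. Placing the server on its highest levels is the device behind the extremal couplings of Makarov (1982) and Rüschendorf (1982).

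Section 2 introduces the formulation and a decomposition lemma. Sections 3, 4 and 5 prove the three results. Section 6 deals with separation.

## 2. A Power-Indexed formulation for a single receiver

Let $0=P_1<\dots<P_m$ be the power values and $L=\{1,\dots,m\}$ the set of *levels*. Let $B_0\subseteq B$ be the nonempty set of transmitters allowed to serve the receiver. Put

$$s_{bl}=\tilde a_bP_l,\qquad R_{\beta k}=s_{\beta k}/\delta'-\mu .$$

Thus $R_{\beta k}$ is the interference that $\beta$ tolerates at level $k$. Both quantities increase strictly with the level, $s_{b1}=0$, and $R_{\beta1}<0$.

For $r\ge1$, a vector of levels $\ell\in L^B$ is *$r$-feasible for $\beta$* if

$$\sum_{b\in\Gamma}s_{b\ell_b}\le R_{\beta\ell_\beta}\qquad\text{for all }\Gamma\subseteq B\setminus\{\beta\}\text{ with }|\Gamma|\le r. \tag{2}$$

For $r\ge n-1$ this is (1). For $r=1$ it is the relaxation on which D'Andreagiovanni et al. base their initial formulation.

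The binary variable $z_{bl}$ indicates that $b$ is at level $l$, and $x_\beta$ indicates that $\beta\in B_0$ is the server. The *trivial constraints* are

$$x\ge0,\qquad \sum_{\beta\in B_0}x_\beta\le1,\qquad z\ge0,\qquad \sum_{l\in L}z_{bl}=1\quad(b\in B). \tag{3}$$

The GUB equations are left implicit in the statement of D'Andreagiovanni et al.; here they are always included. We denote by $X^r$ the set of 0-1 solutions of (3) whose vector of levels is $r$-feasible for $\beta$ whenever $x_\beta=1$.

Write

$$F_b(q)=\sum_{l<q}z_{bl},\qquad G_b(q)=\sum_{l>q}z_{bl}.$$

Modulo the GUB equations, the GCIs are

$$x_\beta\le G_\beta(\lambda)+\sum_{b\in\Gamma}F_b(q_b),\qquad\text{where }\Gamma\subseteq B\setminus\{\beta\},\quad \sum_{b\in\Gamma}s_{bq_b}>R_{\beta\lambda}. \tag{4}$$

A *pattern* is a pair $(\beta,h)$ such that $\beta\in B_0$ and $h\in L^B$ is $r$-feasible for $\beta$. Feasibility is preserved when the server is raised or an interferer is lowered. The next lemma uses nothing else about (2).

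**Lemma 1.** *Let $(x,z)$ satisfy (3). Suppose that the patterns have nonnegative weights, and that those with server $\beta$ have total weight $x_\beta$ for each $\beta\in B_0$. Suppose also that, for all $b\in B$ and $q\in L$:*

*(a) the patterns with server $b$ and $h_b>q$ weigh at most $G_b(q)$ in total;*

*(b) the patterns with server other than $b$ and $h_b<q$ weigh at most $F_b(q)$ in total.*

*Then $(x,z)\in\operatorname{conv}(X^r)$.*

*Proof of Lemma 1.* Add an *idle* pattern of weight $1-\sum_\beta x_\beta$, and fix $b\in B$. Say that $(\beta,h)$ *accepts* the levels $l\ge h_b$ if $b=\beta$, and the levels $l\le h_b$ otherwise. The idle pattern accepts all levels.

We want to ship the weights of the patterns to accepted levels so that level $l$ receives $z_{bl}$. Total supply and total demand are both 1. By the supply-demand theorem (Gale 1957), a shipment exists if and only if every set $\Pi$ of patterns weighs at most $\sum_{l\in A}z_{bl}$, where $A$ is the set of levels accepted by some member of $\Pi$.

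This is clear if $A=L$. Otherwise $\Pi$ does not contain the idle pattern, and $A=\{l<q\}\cup\{l>q'\}$ for some levels $q\le q'$. The members of $\Pi$ with server $b$ have $h_b>q'$, and the others have $h_b<q$. The required inequality follows by adding (a) and (b).

Now draw a pattern at random according to the weights. For each $b$, draw $\ell_b$ in proportion to the amounts shipped by this pattern. Assign the receiver to the server of the pattern, or to no server if the pattern is idle. The outcome lies in $X^r$, and its expectation is $(x,z)$. ∎

In Sections 3 and 4 we spread $x_\beta$ over the highest levels of $\beta$. Define

$$M_\beta(k)=\max\{0,\ x_\beta-G_\beta(k)\}\quad(0\le k\le m),\qquad y_{\beta k}=M_\beta(k)-M_\beta(k-1)\quad(k\in L). \tag{5}$$

Under (3), $M_\beta(k)$ is nondecreasing in $k$, with $M_\beta(0)=0$ and $M_\beta(m)=x_\beta$. So the $y_{\beta k}$ are nonnegative and add up to $x_\beta$. Moreover,

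$$\sum_{k>q}y_{\beta k}=x_\beta-M_\beta(q)\le G_\beta(q).$$

Hence, if the patterns with server $\beta$ and $h_\beta=k$ have total weight $y_{\beta k}$ for all $\beta$ and $k$, only condition (b) remains to be checked.

Finally, a *signal* is a pair $e=(b,q)\in B\times L$, and its *strength* is $s_e=s_{bq}$. For $\beta\in B_0\setminus\{b\}$, let

$$\lambda_\beta(e)=\max\{k\in L:\ R_{\beta k}<s_e\}.$$

This is well defined because $R_{\beta1}<0$.

## 3. The polytope of the single-interferer SIR inequalities of all servers

The strongest GCI for a server $\beta$ and a signal $e=(b,q)$ is $x_\beta-G_\beta(\lambda_\beta(e))\le F_b(q)$. The right-hand side does not depend on the server, and at most one server is chosen. This suggests adding the left-hand sides only, which gives the *multi-server GCIs*

$$\sum_{\beta\in S}\bigl(x_\beta-G_\beta(\lambda_\beta(e))\bigr)\le F_b(q),\qquad e=(b,q)\in B\times L,\quad S\subseteq B_0\setminus\{b\}. \tag{6}$$

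For a fixed signal, these inequalities are together equivalent to

$$\sum_{\beta\in B_0\setminus\{b\}}M_\beta(\lambda_\beta(e))\le F_b(q). \tag{7}$$

**Proposition 1.** *For any number of servers, interferers and levels, $\operatorname{conv}(X^1)$ is the set of points satisfying (3) and (6).*

*Proof of Proposition 1.* At a point of $X^1$, at most one term on the left of (6) is positive, and such a term equals 1. In that case some $\beta\ne b$ is the server and $\ell_\beta\le\lambda_\beta(e)$. Then $s_{b\ell_b}\le R_{\beta\ell_\beta}<s_{bq}$, so $F_b(q)=1$. Thus (6) is valid.

Conversely, let $(x,z)$ satisfy (3) and (7). Given $\beta\in B_0$, apply (7) to a signal $(b,1)$ with $b\ne\beta$. Since $F_b(1)=0$ and $s_{b1}=0$, we find that $y_{\beta k}=0$ whenever $R_{\beta k}<0$.

For each $(\beta,k)$ with $R_{\beta k}\ge0$, give the weight $y_{\beta k}$ to the pattern with server $\beta$ and

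$$h_\beta=k,\qquad h_b=\max\{l:\ s_{bl}\le R_{\beta k}\}\quad(b\ne\beta).$$

For $e=(b,q)$ with $b\ne\beta$, this pattern has $h_b<q$ exactly when $k\le\lambda_\beta(e)$. The weight in condition (b) of Lemma 1 is therefore the left-hand side of (7), and the lemma applies. ∎

For $n=2$ and $|B_0|=1$, this is the theorem of D'Andreagiovanni et al. When $\lambda_\beta(e)=m$ for all $\beta\in S$, inequality (6) becomes $\sum_{\beta\in S}x_\beta+\sum_{l\ge q}z_{bl}\le1$. This case implies the cliques in Theorems 1 and 2 of Avella et al. (2022).

We can now measure what is lost by treating the servers one at a time.

**Corollary 1.** *If $(x,z)$ satisfies (3) and the GCIs with $|\Gamma|=1$, then $(x/(n-1),z)\in\operatorname{conv}(X^1)$. For every $n$, the factor $n-1$ is best possible, even if all the GCIs (4) are imposed.*

*Proof of Corollary 1.* Since $G_\beta\ge0$ and $|S|\le n-1$,

$$\sum_{\beta\in S}\Bigl(\frac{x_\beta}{n-1}-G_\beta(\lambda_\beta(e))\Bigr)\le\frac1{n-1}\sum_{\beta\in S}\bigl(x_\beta-G_\beta(\lambda_\beta(e))\bigr)\le F_b(q).$$

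Proposition 1 gives the first claim.

For the second, take $B_0=B$, $m=2$, $s_{b2}=1$ for all $b$, $\delta'=1$ and $\mu=1/2$. Let $x_b=z_{b1}=1/n$ for all $b$, so that $\sum_bx_b=1$. The right-hand side of every GCI contains $G_\beta(1)=1-1/n$ or some $F_b(2)=1/n$, so all GCIs hold. For the same $z$, however, (6) requires $\sum_{\beta\ne b}x_\beta\le1/n$ for every $b$. Summing over $b$ gives $\sum_\beta x_\beta\le1/(n-1)$. ∎

## 4. The polytope of the two-interferer SIR inequalities

We turn to $X^2$, where any number of interferers may be present and the two strongest add up.

A *mode* is a pair $\omega=(\beta,k)\in B_0\times L$ with $R_{\beta k}\ge0$. We write $R_\omega$ and $y_\omega$ for $R_{\beta k}$ and $y_{\beta k}$. With respect to $\omega$, a signal $e=(b,q)$ with $b\ne\beta$ is:

- *blocking* if $s_e>R_\omega$;
- *heavy* if it is not blocking and some signal $f$ of a transmitter outside $\{b,\beta\}$ has $s_f\le s_e$ and $s_e+s_f>R_\omega$;
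- *light* otherwise.

Three facts follow directly from the definition.

**(F1)** A heavy signal has $s_e>R_\omega/2$. Hence every interfering signal with $s_e\le R_\omega/2$ is light.

**(F2)** As $q$ grows, $(b,q)$ is first light, then heavy, then blocking. The last two ranges may be empty.

**(F3)** If $e$ is light and $f$ is a signal of another interferer with $s_e+s_f>R_\omega$, then $s_f>s_e$. Hence two light signals of different interferers have total strength at most $R_\omega$.

Our hypothesis is the following.

**(H)** No signal is heavy for two different modes.

It holds for $n=2$, where there are no heavy signals. It also holds if $B_0=\{\beta\}$ and $P_{l+1}\ge2P_l$ for all $l<m$, whatever the fading coefficients, threshold and noise. Indeed, in that case $R_{\beta,k+1}>2R_{\beta k}$, so the intervals $(R_\omega/2,R_\omega]$ are disjoint.

Such spacing occurs in practice. The power sets that gave the best solutions on all the WiMAX instances of D'Andreagiovanni et al. have steps of at least 5 dB, and Avella et al. use 20, 40 and 80 W.

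Assume (H). Let $H_\omega$ be the set of signals that are heavy for $\omega$, and let $H$ be the union of these disjoint sets. We have one more fact.

**(F4)** If $e\in H_{(\beta,k)}$, then $\lambda_\beta(e)=k-1$.

Otherwise $s_e\le R_{\beta,k-1}$, and $e$ would also be heavy for $(\beta,k-1)$, with the same $f$.

We associate two sets with each signal $e=(b,q)$.

- The set $S(e)$ is $B_0\setminus\{b\}$ if $e\notin H$, and $B_0\setminus\{b,\beta\}$ if $e\in H_{(\beta,k)}$.
- The set $N(e)$ is built as follows. For each mode $\omega=(\beta,k)$ for which $e$ is light, and each $c\in B\setminus\{b,\beta\}$, it contains the weakest signal $f\in H_\omega$ of $c$ with $s_e+s_f>R_\omega$, if there is one.

We now define functions of $(x,z)$ by the recursion

$$D_e=\sum_{\beta\in S(e)}M_\beta(\lambda_\beta(e))+\sum_{f\in N(e)}\alpha_f-F_b(q),\qquad e=(b,q)\in B\times L, \tag{8}$$

$$\alpha_e=\max\{\alpha_{e^+},\ M_\beta(k)+D_e\},\qquad e=(b,q)\in H_{(\beta,k)}. \tag{9}$$

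Here $e^+=(b,q+1)$, and $\alpha_{e^+}$ is read as 0 if $e^+\notin H_{(\beta,k)}$. By (F3), all members of $N(e)$ are stronger than $e$. The recursion therefore has a unique solution, obtained in order of decreasing strength.

Informally, $\alpha_e$ is the weight that the mode $(\beta,k)$ must spend with $b$ at level $q$ or higher. This forces the other interferers to low levels, and the second sum in (8) accounts for that.

The inequalities of the description are

$$D_e\le0,\qquad e\notin H, \tag{10}$$

$$M_\beta(k-1)+(|K|-1)\,M_\beta(k)+\sum_{e\in K}D_e\le0, \tag{11}$$

where (11) is imposed for every mode $\omega=(\beta,k)$ and every nonempty $K\subseteq H_\omega$ with at most one signal per transmitter. An equivalent form of (11) is

$$\sum_{e\in K}\bigl(M_\beta(k)+D_e\bigr)\le y_\omega. \tag{12}$$

The left-hand sides of (10) and (11) are built from linear functions by maxima and nonnegative combinations, so they are convex. Each inequality stands for the finite family of linear inequalities obtained by replacing every maximum by one of its arguments. If $H=\emptyset$, the system reduces to (7).

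**Proposition 2.** *If (H) holds, then $\operatorname{conv}(X^2)$ is the set of points satisfying (3), (10) and (11). In particular, this is so for one server and any number of interferers if $P_{l+1}\ge2P_l$ for all $l<m$. For $n=3$, it is the convex hull for the exact SIR inequality (1).*

*Proof of Proposition 2.* We first prove validity. By convexity, it suffices to consider a point of $X^2$, with levels $\ell$. If $x=0$, then all $M_\beta(k)$ vanish. By induction all $\alpha_e$ vanish and $D_e=-F_b(q)\le0$, so (10) and (11) hold.

Suppose now that $x_{\beta^*}=1$. Let $k^*=\ell_{\beta^*}$ and $\omega^*=(\beta^*,k^*)$, which is a mode. Then $M_\beta(k)=1$ if $\beta=\beta^*$ and $k\ge k^*$, and $M_\beta(k)=0$ otherwise. For $e=(b,q)\in H$, put

$$\bar\alpha_e=\begin{cases}1&\text{if }e\in H_{\omega^*}\text{ and }\ell_b\ge q,\\0&\text{otherwise.}\end{cases}$$

Let $\bar D_e$ be the value of (8) with $\bar\alpha$ in place of $\alpha$. We show that $\bar\alpha$ and $\bar D$ solve the recursion.

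By 2-feasibility, at most one interferer has $s_{b\ell_b}>R_{\omega^*}/2$. By (F1), the signals with $\bar\alpha_e=1$ thus belong to a single transmitter. Each of the two sums in (8) is therefore 0 or 1.

- The first sum is 1 only if $e$ is blocking for $\omega^*$.
- The second sum is 1 only if $e$ is light for $\omega^*$ and $s_e+s_{c\ell_c}>R_{\omega^*}$ for some $c\notin\{b,\beta^*\}$.

These cases exclude each other, and each forces $\ell_b<q$, that is, $F_b(q)=1$. Hence $\bar D_e\le0$ for every signal.

Let $e=(b,q)\in H_{(\beta,k)}$. If $M_\beta(k)=0$, then $(\beta,k)\ne\omega^*$, so $\bar\alpha_e=\bar\alpha_{e^+}=0$ and (9) holds. If $M_\beta(k)=1$, then $\beta=\beta^*$ and $k\ge k^*$. The first sum in (8) vanishes because $\beta^*\notin S(e)$. For $\omega^*$, the signal $e$ is heavy if $k=k^*$, and blocking by (F4) if $k>k^*$. So the second sum vanishes too, and in both cases

$$M_\beta(k)+\bar D_e=1-F_b(q)=\bar\alpha_e\ge\bar\alpha_{e^+}.$$

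Again (9) holds.

By uniqueness, $\alpha=\bar\alpha$ and $D=\bar D\le0$, which gives (10). By (9), the left-hand side of (12) is at most $\sum_{e\in K}\bar\alpha_e$. This is 0 for $\omega\ne\omega^*$, and at most $1=y_{\omega^*}$ for $\omega=\omega^*$. So (12) holds.

Conversely, let $(x,z)$ satisfy (3), (10) and (12). A signal $(b,1)$ is never heavy, $F_b(1)=0$, and $\alpha\ge0$. As in the proof of Proposition 1, (10) thus gives $y_{\beta k}=0$ whenever $R_{\beta k}<0$. For each mode $\omega=(\beta,k)$, we divide $y_\omega$ among the following patterns, all with server $\beta$ and $h_\beta=k$.

- For each $e=(b,q)\in H_\omega$, the pattern $\pi_e$ has $h_b=q$ and $h_c=\max\{l:s_{cl}\le R_\omega-s_e\}$ for $c\notin\{b,\beta\}$. By (F1), these other interferers have strength less than $R_\omega/2$. They are therefore light, and $h$ is 2-feasible. The weight of $\pi_e$ is $\alpha_e-\alpha_{e^+}\ge0$.
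- The pattern $\pi_\omega$ puts each interferer at its highest light level. It is 2-feasible by (F3), and it receives the rest of $y_\omega$.

We must check that this rest is nonnegative. By (F2) and (9), the patterns $\pi_e$ of a transmitter $b$ in mode $\omega$ have total weight

$$\max\Bigl(\{0\}\cup\{M_\beta(k)+D_e:\ e=(b,q)\in H_\omega\}\Bigr).$$

Let $K$ contain one maximizing signal for each $b$ whose total is positive. If $K$ is empty, there is nothing to prove. Otherwise, (12) says that the totals add up to at most $y_\omega$.

It remains to verify condition (b) of Lemma 1 for a signal $e=(b,q)$. Consider a mode $\omega$ whose server is not $b$. The weight of its patterns with $h_b<q$ is as follows.

- If $e$ is blocking, all the patterns count, and the weight is $y_\omega$.
- If $e$ is heavy, all of them count except the $\pi_{(b,j)}$ with $j\ge q$. The weight is $y_\omega-\alpha_e$.
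- If $e$ is light, the patterns that count are the $\pi_f$ such that $f$ belongs to another interferer and $s_e+s_f>R_\omega$. Their weights telescope to $\sum_{f\in N(e)\cap H_\omega}\alpha_f$.

The modes of a server $\beta$ for which $e$ is blocking contribute $M_\beta(\lambda_\beta(e))$ in total. If $e\notin H$, the sum over all modes is therefore $D_e+F_b(q)$, which is at most $F_b(q)$ by (10).

If $e\in H_{(\beta,k)}$, then by (F4) the modes of this $\beta$ for which $e$ is blocking or heavy contribute $M_\beta(k)-\alpha_e$. The sum over all modes is then

$$D_e+F_b(q)+M_\beta(k)-\alpha_e,$$

which is at most $F_b(q)$ by (9). Lemma 1 completes the proof. ∎

With one interferer, coefficients in $\{0,1\}$ suffice. With two, no bound on the coefficients that is independent of $m$ is possible.

**Example 1.** Let $B=\{\beta,b,c\}$, $B_0=\{\beta\}$, $m\ge3$ and $P_l=2^{l-2}$ for $l\ge2$. Take all fading coefficients equal to 1, $\mu=2^{-m}$ and $\delta'=1/(1+\mu)$. The levels $(\ell_\beta,\ell_b,\ell_c)=(k,i,j)$ are feasible exactly when $k\ge2$ and $P_i+P_j\le P_k$. Hence

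$$\sum_{l\in L}P_l\,(z_{bl}+z_{cl}-z_{\beta l})-z_{\beta1}\le(2P_m-1)(1-x_\beta) \tag{13}$$

is valid. With $x_\beta=1$, it is tight at $(k,k,1)$ and $(k,1,k)$ for $k\ge2$, and at $(k,k-1,k-1)$ for $k\ge3$. With $x_\beta=0$, it is tight at $(1,m,m)$ and $(2,m,m)$, and strict at $(1,1,1)$.

Modulo the GUB equations, any equation can be written as

$$\sum_l(f_lz_{bl}+g_lz_{cl}-t_lz_{\beta l})=\gamma(1-x_\beta),\qquad f_1=g_1=0.$$

If it holds at the tight points, then $f_k=g_k=t_k$ for $k\ge2$, $t_k=2t_{k-1}$ for $k\ge3$, $t_1=t_2$ and $\gamma=2t_m-t_2$. It is thus a multiple of the equation of (13), so (13) defines a facet. In every inequality defining this facet, the coefficients $f_l$ of the variables $z_{bl}$ satisfy $(f_m-f_1)/(f_2-f_1)=2^{m-2}$.

## 5. The GUB knapsack polytope for any number of interferers

We now take one server and let all the interferers add up. It is convenient to treat a general GUB knapsack. Let $w_{b1}<\dots<w_{bm}$ be real weights for each $b\in B$, let $W$ be a capacity, and write $w(\ell)=\sum_bw_{b\ell_b}$. The trivial constraints are now $0\le u\le1$, $z\ge0$ and the GUB equations. Let $Y$ be the set of their 0-1 solutions $(u,z)$ such that $w(\ell)\le W$ whenever $u=1$.

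A *cover* is a vector $q\in L^B$ with $w(q)>W$. Its GCI is

$$u\le\sum_{b\in B}F_b(q_b). \tag{14}$$

It is valid because $w(\ell)\le W$ forces $\ell_b<q_b$ for some $b$.

To recover (1) and (4), put $u=x_\beta$ and number the levels of the server in reverse. Then take $w_{\beta l}=-R_{\beta,m+1-l}$, $w_{bl}=s_{bl}$ for $b\ne\beta$, and $W=0$. In this numbering, a pattern is a vector $h$ with $w(h)\le W$. Lemma 1 holds for $Y$ with the same proof, with total weight $u$ and with condition (b) imposed on every $b\in B$.

A *box* is a pair $\ell^-\le\ell^+$ of vectors in $L^B$. Put $d_b=w_{b\ell^+_b}-w_{b\ell^-_b}$ and $d=\max_bd_b$. The box is *critical* if

$$w(\ell^-)+d\ \le\ W\ <\ w(\ell^+)-d. \tag{15}$$

The following procedure looks for a critical box by discarding one extreme level at a time.

**Algorithm 1 (PEEL).** Start with $\ell^-=(1,\dots,1)$ and $\ell^+=(m,\dots,m)$. While $w(\ell^-)\le W<w(\ell^+)$, choose $b$ with $d_b=d$ and perform the first step that applies.

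1. If $w(\ell^-)+d>W$, record the cover obtained from $\ell^-$ by raising coordinate $b$ to $\ell^+_b$. Then decrease $\ell^+_b$ by one.
2. If $w(\ell^+)-d\le W$, record the pattern obtained from $\ell^+$ by lowering coordinate $b$ to $\ell^-_b$, and label it $(b,\ell^-_b)$. Then increase $\ell^-_b$ by one.
3. Stop and *fail*.

If the loop ends without failure, record the cover $\ell^-$ if $w(\ell^-)>W$, and the unlabeled pattern $\ell^+$ otherwise.

Inside the loop $d>0$, so $\ell^-_b<\ell^+_b$. Steps 1 and 2 thus preserve $\ell^-\le\ell^+$ and are performed at most $n(m-1)$ times.

**Proposition 3.** *For any number of GUB constraints and any weights, the following are equivalent:*

*(i) the trivial constraints and the GCIs (14) describe $\operatorname{conv}(Y)$;*

*(ii) there is no critical box;*

*(iii) PEEL does not fail.*

*When they hold, the GCIs of the at most $n(m-1)+1$ recorded covers suffice.*

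*Proof of Proposition 3.* PEEL fails only at a critical box, so (ii) implies (iii).

Assume (iii), and let $(u,z)$ satisfy the trivial constraints and the GCIs of the recorded covers. Go through the patterns in the order in which they were recorded. The pattern labeled $(b,l)$ receives the weight $z_{bl}$, or what is left of $u$ if this is smaller. The unlabeled pattern, if there is one, receives all that is left.

At any stage of the loop, the weight assigned so far is $\min\{u,\sum_bF_b(\ell^-_b)\}$. If there is no unlabeled pattern, the GCI of the final cover $\ell^-$ shows that this minimum equals $u$. In both cases the total weight is $u$.

Fix $b\in B$ and $j\in L$. A pattern has $h_b<j$ only if it is labeled $(b,l)$ with $l<j$, or if it is recorded when $\ell^+_b<j$. The patterns of the first kind weigh at most $F_b(j)$. This proves condition (b), unless $\ell^+_b$ drops from $j$ to $j-1$ before all of $u$ has been assigned.

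In that case, let $\ell^-$ be the lower corner at the time of the drop. The GCI of the cover recorded then is

$$u\le F_b(j)+\sum_{c\ne b}F_c(\ell^-_c).$$

The earlier patterns with labels $(c,l)$, $c\ne b$, have total weight exactly $\sum_{c\ne b}F_c(\ell^-_c)$, and all of them have $h_b\ge j$. All the other patterns together weigh at most $F_b(j)$. So (b) holds, and $(u,z)\in\operatorname{conv}(Y)$. This proves (i) and the last assertion.

Finally, suppose that there is a critical box. We show that (i) fails. Put $\sigma=W-w(\ell^-)$ and choose $b_0$ with $d_{b_0}=d$. By (15),

$$0<d\le\sigma<\sum_{b\ne b_0}d_b.$$

Let $C\subseteq B\setminus\{b_0\}$ be minimal with $\sum_{b\in C}d_b>\sigma$, and put $k=|C|$. Then $k\ge2$, and $d_b>0$ for all $b\in C$. Define a point with $u=1$ by giving each $b$ the mass $\theta_b$ at level $\ell^+_b$ and the rest at level $\ell^-_b$, where

$$\theta_b=1-\frac1k\quad(b\in C),\qquad\theta_{b_0}=\frac1k,\qquad\theta_b=0\quad\text{otherwise}.$$

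This point satisfies the GCI of every cover $q$. If some $q_b$ exceeds all the levels in the support of $z_b$, then $F_b(q_b)=1$. Otherwise, $J=\{b:q_b>\ell^-_b\}$ is contained in $C\cup\{b_0\}$, and $\sum_{b\in J}d_b\ge w(q)-w(\ell^-)>\sigma$. Since $C$ is minimal and $d_{b_0}\le\sigma$, either $J=C$, or $J$ contains $b_0$ and a member of $C$. In both cases,

$$\sum_bF_b(q_b)\ge\sum_{b\in J}(1-\theta_b)\ge1.$$

Suppose that the point were a convex combination of points of $Y$. Each of them would have $u=1$ and use only levels in the support of $z$. Any $k$ members of $C\cup\{b_0\}$ have $\sum d_b>\sigma$, because $d_{b_0}$ is the largest. So at most $k-1$ of them could be at their upper level. But $\sum_b\theta_b=k-1+1/k$, a contradiction. ∎

Condition (15) requires $\sum_bd_b>2d$, which is impossible for $n=2$. This recovers the descriptions of Wolsey and of D'Andreagiovanni et al.

For $m=2$ and $u=1$, the set $Y$ is an ordinary knapsack, the case settled by Laurent and Sassano (1992). In that case PEEL is the standard decomposition of a linear read-once function (see Lozin et al. 2018). The inequality violated at the end of the proof is a classical extended cover inequality. Proposition 3 adds arbitrary GUBs, and shows that one greedy pass decides the question for all boxes at once.

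## 6. Separation

Let a point satisfying the trivial constraints be given. We count arithmetic operations and comparisons.

For Proposition 1, all the $M_\beta(k)$ are obtained from partial sums, and all the $\lambda_\beta(e)$ by merging sorted lists. We then check (7) for each signal. If it fails, the servers with a positive term form a set $S$ that violates (6). This takes $O(n^2m)$ operations.

For Proposition 2, store for each signal $e$ and each other transmitter the strongest signal of that transmitter whose strength is at most $s_e$. Keep the two best of these. Each pair of a mode and a signal is then classified in constant time. Testing (H), building the sets $N(e)$ and evaluating (8) and (9) take $O(n^2m^2)$ operations in total. Inequalities (10) are checked directly. To check (12) for a mode, take from each transmitter its largest term, if that term is positive.

If (10) or (11) is violated, replace each maximum in it by an argument that attains the maximum at the given point. The resulting linear function is nowhere larger than the left-hand side and equals it at the point. It thus gives a valid and violated inequality. Its coefficients are found within the same bound, by eliminating $\alpha_e$ and then $D_e$ in order of increasing strength.

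For Proposition 3, PEEL takes $O(nm\log n)$ operations if the $d_b$ are kept in a heap and only the changed coordinates are recorded. The recorded GCIs can be evaluated in the same pass by maintaining $\sum_bF_b(\ell^-_b)$.

## 7. Conclusions

The exactness of GCIs for one server and one interferer extends in three ways. The choice of the server is described completely by the multi-server GCIs. A second additive interferer is described, under (H), by a recursion that produces facets with exponentially large coefficients. For one server and any number of interferers, the GCIs are exact precisely when there is no critical box.

Two cases are not covered in general. One is that of two additive interferers when (H) fails, as can happen with steps of 1 dB or with several servers of similar strength. The other is that of three or more additive interferers with a critical box or with several servers. With an unbounded number of interferers, the latter contains every 0-1 knapsack polytope as a face, already for $m=2$. We have not tested the new inequalities computationally.
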